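# Von Neumann–Morgenstern stable sets in one-to-one matching markets with income effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite one-to-one matching markets in which partners negotiate a salary and no money passes between non-partners. Utilities are continuous, strictly monotone and unbounded in the salary, but need not be quasilinear. We prove that every such market has a von Neumann–Morgenstern (vNM) stable set. This extends to arbitrary income effects the existence theorem of Núñez and Rafels for the assignment game.

The stable set is the core of the market obtained by capping each agent's payoff at a ceiling. Ceilings are computed by a version of efficiency-adjusted deferred acceptance with salaries. The stable set is unique if and only if the vector of ceilings is unique, and this is the generic case. Existence and the uniqueness criterion hold both for the dominance relation of cooperative game theory and for the one used in matching theory, under which only matched partners can object.

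Without salaries, indifferences can destroy existence. We give a marriage market with ties on one side that has no vNM stable set of matchings.

## 1 Introduction

This paper asks whether two-sided matching markets have von Neumann–Morgenstern (vNM) stable sets when utility is imperfectly transferable. A stable set is a collection of outcomes that do not dominate one another and that together dominate every other outcome. General cooperative games may have none (Lucas, 1968).

In one-to-one matching, existence is known in two polar cases. Wako (2010) proved it for markets with strict preferences and no money. Núñez and Rafels (2013) proved it for markets with quasilinear utility, answering a question that went back to Shapley and Shubik (1972). Neither result covers salaries that are taxed nonlinearly, or workers whose ranking of jobs changes with their income.

We work in the standard model for such situations, that of Demange and Gale (1985). Each firm–worker pair has an arbitrary continuous and strictly decreasing utility frontier, and money passes only between partners. There are three results.

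1. **Existence (Theorem 1).** Every such market has a vNM stable set. It is the core of a reduced market in which each agent's payoff is capped at a *ceiling*. With $n$ agents on each side, ceilings can be found by computing $2n$ side-optimal core outcomes.
2. **Uniqueness (Theorem 2).** The stable set is unique exactly when the vector of ceilings is unique. Starting from any market, this holds for all vertical shifts of the frontiers outside a closed set of measure zero.
3. **A limit (Theorem 3).** If salaries are unavailable and one side has ties, a stable set of matchings need not exist.

The two classical theorems use different dominance relations. In the assignment game, any pair able to secure its share of a proposed outcome may object. In the marriage market, the objecting agents must be partners in the proposed outcome. We prove the first two results for both relations. The second relation requires one further reduction of the market.

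The difficulty created by income effects is that there is no optimal matching. In the quasilinear case, one surplus-maximizing matching supports the whole stable set of Núñez and Rafels. In our setting, who should work for whom depends on the level of salaries, and the stable set may use matchings that occur nowhere in the core (Example 1). We replace the optimal matching by a monotone path of outcomes, which runs from the workers' ceilings through the core to the firms' ceilings. The central step is a Decomposition Lemma: any outcome that the path does not dominate splits the agents into groups, each of which receives its payoffs from a single point of the path.

### Related literature

Ehlers (2007) described the structure of vNM stable sets in marriage markets. Wako (2010) proved that, with strict preferences, there is exactly one, and that it is the core of a reduced preference profile. Bando (2014), Ehlers and Morrill (2020) and Faenza and Zhang (2022) connect the extreme points of this set, or of its school choice analogue, with the efficiency-adjusted deferred acceptance (EADA) mechanism of Kesten (2010).

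Our starting point is Lucero Quevedo, Manasero, Neme and Oviedo (2026). They approach the marriage case by extending the Decomposition Lemma to internally stable sets and by running EADA from both sides of the market. They also ask how far the structural tools of matching theory can explain dominance-based solutions. We take that plan from them, although no proof below relies on their results. Our version of EADA follows Tang and Yu (2014), who repeatedly remove underdemanded schools together with their students.

For the assignment game, Shubik (1984) proposed as a stable set a union of cores of subgames compatible with a fixed optimal matching, an idea associated with Shapley. Núñez and Rafels (2013) proved that this is the unique stable set excluding third-party payments with respect to that matching. Our construction recovers their set in the quasilinear case (Remark 1). Karmokar and Mishra (2026) study quasilinear many-to-one markets under weak dominance by a firm and its workers. They show that a stable set exists when the efficient matching is unique, and may fail to exist otherwise.

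Without quasilinearity, the closest result we know is due to Bando and Kawasaki (2021). They show that the core is the unique stable set under *weak* dominance, which lets an indifferent agent join an objection. Under the strict dominance of von Neumann and Morgenstern the core is generally too small. To our knowledge, existence under strict dominance had not been established in this model.

Section 2 presents the model. Section 3 constructs the stable sets and settles when they are unique. Section 4 treats ties in markets without salaries, and Section 5 concludes. Proofs of auxiliary results are in Appendix A.

## 2 Model and preliminaries

There are finite disjoint sets $F$ of *firms* and $W$ of *workers*, and $N=F\cup W$. An unmatched agent has utility zero. Each pair $(f,w)$ has a **frontier** $g_{fw}:\mathbb R\to\mathbb R$, which is a continuous and strictly decreasing bijection. The number $g_{fw}(u)$ is the utility of $w$ when she works for $f$ at the salary that gives $f$ utility $u$. Such frontiers arise whenever utilities are continuous, strictly monotone and unbounded in both directions in the salary. A **market** is a family $P=(g_{fw})$. The assignment game is the case $g_{fw}(u)=\alpha_{fw}-u$.

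We use the following normalization. Add dummy agents to the smaller side. If a pair contains a dummy or has $g_{fw}(0)<0$, give it the frontier $u\mapsto -u$ and call it **trivial**. The only nonnegative payoffs available to a trivial pair are $(0,0)$, so matching it is the same as leaving both members single. We may therefore assume that
$$|F|=|W|\qquad\text{and}\qquad g_{fw}(0)\ge 0\ \text{ for all }(f,w).$$
The model is symmetric in the two sides.

A **submarket** is a set $A\subseteq N$ with equally many firms and workers. A **matching** $\mu$ of $A$ is a partition of $A$ into firm–worker pairs, and $\mu(a)$ is the partner of $a$. A set $S$ is **invariant** under $\mu$ if $\mu(S)=S$.

Given a payoff vector $x$, a pair $(f,w)$ is **feasible** at $x$ if $x_w\le g_{fw}(x_f)$. It is **tight** if equality holds, and it **blocks** $x$ if the inequality is strict. A matching **supports** $x$ if all its pairs are feasible at $x$. An **outcome** is a vector $x\in\mathbb R^N_+$ supported by some matching of $N$. The set $X$ of outcomes is compact.

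**Definition 1 (Dominance).** Let $x,y\in X$. We say that $y$ **dominates** $x$ via $(f,w)$ if $y_f>x_f$, $y_w>x_w$, and $(f,w)$ is feasible at $y$. If moreover $(f,w)$ belongs to a matching that supports $y$, then $y$ **p-dominates** $x$ ("p" for partners).

Dominance is the classical relation for games in characteristic function form (Aumann and Peleg, 1960), and p-dominance is the counterpart of the relation used by Ehlers (2007) and Wako (2010). Larger coalitions add nothing to either relation. If all members of a coalition gain by matching among themselves, then so does each of the pairs they form.

**Definition 2.** A set $V\subseteq X$ is a **vNM stable set** if no element of $V$ dominates another (*internal stability*) and every element of $X\setminus V$ is dominated by an element of $V$ (*external stability*). A **p-stable set** is defined in the same way with p-dominance.

If one stable set contains another for the same relation, the two are equal. Allowing utility to be wasted is harmless. If a matching supporting $x$ has a slack pair, removing the slack gives an outcome $y\ge x$ that p-dominates $x$. Every objection to $y$ is also an objection to $x$, so $x$ lies in no stable set of either kind.

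For a submarket $A$, let $E(A)$ be the closed set of vectors in $\mathbb R^A$ that are supported by a matching of $A$ and blocked by no pair in $A$. Every pair of a matching supporting such a vector is tight. The **core** of $A$ is $C(A)=E(A)\cap\mathbb R^A_+$.

Write $x\le_F y$ if $x_f\le y_f$ for all firms and $x_w\ge y_w$ for all workers. Write $x\ll_F y$ if all these inequalities are strict. The operations $\vee$ and $\wedge$ are the join and meet for $\le_F$.

We use one published theorem, the existence of stable payoffs for arbitrary reservation utilities (Kaneko, 1982; Alkan and Gale, 1990; see Roth and Sotomayor, 1990, Chapter 9).

**Fact.** *For every submarket $A$ and every $\rho\in\mathbb R^A$, there are a vector $x\ge\rho$ blocked by no pair in $A$ and a set of disjoint tight pairs such that $x_a=\rho_a$ for every agent outside these pairs.*

The next lemma is due to Demange and Gale (1985). Part (i) of the one after it is a form of the perturbation lemma of Alkan, Demange and Gale (1991). Appendix A proves both lemmas.

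**Lemma 1.** *Let $x,y\in E(A)$. The set $\{a:x_a=y_a\}$ is invariant under every matching that supports $x$ or $y$, and $x\vee y,\ x\wedge y\in E(A)$. The core $C(A)$ is nonempty and has a $\le_F$-greatest element, called its firm-optimal outcome.*

**Lemma 2.** *(i) Every neighborhood of $x\in E(A)$ contains $y,y'\in E(A)$ with $y'\ll_F x\ll_F y$.*

*(ii) If $x\ll_F y$ in $E(A)$, there is a continuous $\ll_F$-increasing path in $E(A)$ from $x$ to $y$.*

The following example shows that the core need not be externally stable.

**Example 1.** There are three firms and two workers. The utility of $w_j$ is her salary $s_j$, and the utilities of the firms are as follows.

| | $w_1$ | $w_2$ |
|---|---|---|
| $f_1$ | $6-s_1$ | $8-2s_2$ |
| $f_2$ | $8-2s_1$ | $6-s_2$ |
| $f_3$ | $3-s_1$ | $3-s_2$ |

Without $f_3$, the core has two parts:

- $f_1$ hires $w_1$ and $f_2$ hires $w_2$, with $2s_1\ge s_2+2$, $2s_2\ge s_1+2$ and $s_1,s_2\le6$;
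- $f_1$ hires $w_2$ and $f_2$ hires $w_1$, with $2s_1\le s_2+2$, $2s_2\le s_1+2$ and $s_1,s_2\ge0$.

Salaries are at least $2$ in the first part and at most $2$ in the second. In the core of the full market, $f_3$ stays single but forces $s_1,s_2\ge3$, so only the first matching occurs.

Now consider the second matching with zero salaries. It gives $f_1$ and $f_2$ their highest possible payoff, and $f_3$ receives zero throughout the core. Hence no core outcome dominates it.

## 3 Constructing von Neumann–Morgenstern stable sets

### 3.1 Ceilings induced by the EADA reduction

A worker who receives zero in a core outcome plays the role of an underdemanded school: no firm could gain by hiring her. We remove such a worker together with her employer, and repeat in the remaining market.

**Definition 3.** A pair $(f,w)$ is **$F$-removable** from a submarket $A$ if it belongs to a matching that supports some $x\in C(A)$ with $x_w=0$. A matching of $A$ is **$F$-adjusted** if its pairs can be ordered so that each is $F$-removable from the submarket left by deleting the earlier ones. **$W$-adjusted** matchings are defined symmetrically, with $x_f=0$.

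By Lemma 2(i), the firm-optimal outcome of a nonempty submarket gives some worker zero. Hence every sequence of $F$-removals can be completed to an $F$-adjusted matching, with one computation of a firm-optimal outcome per pair.

**Definition 4.** A **ceiling** of $P$ is a vector $c\in\mathbb R^N_+$ of the form
$$c_f=g_{f\mu(f)}^{-1}(0),\qquad c_w=g_{\mu'(w)w}(0),$$
where $\mu$ is an $F$-adjusted and $\mu'$ a $W$-adjusted matching of $N$.

Every market has at least one ceiling, and only finitely many.

**Definition 5.** Given a ceiling $c$, the **reduced market** $P^c$ allows a pair $(f,w)$ only the utilities $(u,v)$ with $v\le g_{fw}(u)$, $u\le c_f$ and $v\le c_w$. Accordingly, $(f,w)$ **$c$-blocks** $x$ if $(x_f,x_w)$ belongs to
$$O_{fw}=\{(u,v): v<g_{fw}(u),\ u<c_f,\ v<c_w\},$$
and the core of $P^c$ is
$$C(P^c)=\{x\in X: x\le c\text{ and no pair $c$-blocks }x\}.$$

Each $O_{fw}$ is open and is preserved when coordinates are lowered. The set $C(P^c)$ is closed.

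For p-dominance we reduce the market once more.

**Definition 6.** A contract $(f,w,u,v)$ is **admissible** if $(u,v)=(y_f,y_w)$ for some $y\in C(P^c)$ supported by a matching that contains $(f,w)$. The market $\widehat P^c$ allows only admissible contracts. Its core $C(\widehat P^c)$ consists of the outcomes $x$ such that:

- some matching has $(f,w,x_f,x_w)$ admissible for each of its pairs, and
- no admissible contract $(f,w,u,v)$ has $u>x_f$ and $v>x_w$.

The next lemma shows that the removals defining an adjusted matching can be made in whatever order the workers reach zero.

**Lemma 3.** *Let $\mu$ be an $F$-adjusted matching of $A$, let $(f,w)\in\mu$, and let $y\in C(A)$ have $y_w=0$. Then $(f,w)$ belongs to a matching that supports $y$, and the other pairs of $\mu$ form an $F$-adjusted matching of $A\setminus\{f,w\}$.*

*Proof.* See Appendix A. $\square$

### 3.2 A Decomposition Lemma along a monotone path

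Start at a core outcome and lower all salaries continuously, rematching as needed. Whenever a worker reaches zero, freeze her together with an employer. Doing the same in the opposite direction produces the following path.

**Proposition 1.** *Let $c$ be a ceiling and $z\in C(N)$. There are a continuous path $\gamma:\mathbb R\to C(P^c)$ with $\gamma(0)=z$ and compact intervals $I_a=[\sigma_a,\tau_a]\ni0$, for $a\in N$, with the following properties.*

*(a) For each firm, $\gamma_f$ equals $0$ up to $\sigma_f$, increases strictly on $I_f$, and equals $c_f$ from $\tau_f$ on. For each worker, $\gamma_w$ equals $c_w$ up to $\sigma_w$, decreases strictly on $I_w$, and equals $0$ from $\tau_w$ on.*

*(b) If $\sigma_w\le t\le\tau_f$, then $(f,w)$ does not block $\gamma(t)$.*

*(c) For each $t$, the set $A_t=\{a:t\in I_a\}$ is invariant under some matching $\mu_t$ that supports $\gamma(t)$.*

*In particular, $z\le c$ for every core outcome $z$ and every ceiling $c$.*

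*Proof.* See Appendix A. $\square$

Fix such a path. The classical Decomposition Lemma compares two core outcomes. The version below compares an arbitrary outcome with the whole path. Strict monotonicity is what lets us avoid indifferences in the usual counting argument.

**Lemma 4 (Decomposition Lemma).** *Suppose that no $\gamma(t)$ p-dominates $x\in X$, and let $\nu$ be any matching that supports $x$. There are times $t_a\in I_a$ such that:*

*(i) $t_f=t_w$ for every $(f,w)\in\nu$;*

*(ii) $x_a=\gamma_a(t_a)$ for every agent, so that $x\le c$;*

*(iii) for every $t$, each of the sets $\{a:t_a<t\}$ and $\{a:t_a>t\}$ has a matching whose pairs are feasible at $\gamma(t)$.*

*Proof.* By (a), there is a unique $t_a\in I_a$ with $\gamma_a(t_a)=\min\{x_a,c_a\}$. Put $B_t=\{a:t_a>t\}$. Call $t$ *regular* if it differs from $0$ and from every $t_a$. We claim that $B_t$ is invariant under both $\nu$ and $\mu_t$ whenever $t$ is regular.

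Let $t>0$ be regular, so that $B_t\subseteq A_t$. Take a firm $f\in B_t$ and let $w=\nu(f)$. By (a), $\gamma_f(t)<\gamma_f(t_f)\le x_f$. By (b),
$$\gamma_w(t_w)\le x_w\le g_{fw}(x_f)<g_{fw}(\gamma_f(t))\le\gamma_w(t).$$
Hence $t_w>t$. So $\nu$ maps the firms of $B_t$ into $B_t$.

Now take a worker $w\in B_t$ and let $f=\mu_t(w)$, which lies in $A_t$ by (c). Since $\gamma_w(t_w)<\gamma_w(t)\le c_w$, we have $x_w=\gamma_w(t_w)<\gamma_w(t)$. As $\gamma(t)$ does not p-dominate $x$, it follows that $\gamma_f(t)\le x_f$, and thus $\gamma_f(t)\le\gamma_f(t_f)$. Both $t$ and $t_f$ lie in $I_f$ and they are distinct, so $t<t_f$. So $\mu_t$ maps the workers of $B_t$ into $B_t$.

The two injections show that $B_t$ has equally many firms and workers. Both are therefore bijections, which proves the claim for $t>0$. For $t<0$, exchange the two sides and reverse time. The same argument then shows that the complement of $B_t$ is invariant.

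Any two distinct times are separated by a regular time, so the claim gives (i).

For (ii), suppose that $x_f>c_f$ and let $w=\nu(f)$. Then $t_w=t_f=\tau_f$, and (b) gives
$$x_w\le g_{fw}(x_f)<g_{fw}(c_f)\le\gamma_w(\tau_f)=\gamma_w(t_w)\le x_w,$$
a contradiction. Workers are treated symmetrically.

For (iii), take regular times $s\downarrow t$ along which $\mu_s$ is constant. For $s$ near $t$ we have $B_s=\{a:t_a>t\}$. This set is invariant under $\mu_s$, and the pairs of $\mu_s$ are feasible at $\gamma(t)$ by continuity. For $\{a:t_a<t\}$, use $s\uparrow t$ and the complement of $B_s$. $\square$

### 3.3 Existence

**Theorem 1.** *Let $P$ be a market as in Section 2 and let $c$ be any ceiling of $P$. Then $C(P^c)$ is a vNM stable set of $P$, and $C(\widehat P^c)$ is a p-stable set of $P$ that contains it. In both sets the highest payoff of each agent $a$ is $c_a$.*

*Proof.* Write $K=C(P^c)$, and let $\gamma$ be as in Proposition 1.

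**Step 1: $K$ is internally stable.** If $y\le c$ dominates $x$ via $(f,w)$, then $(f,w)$ $c$-blocks $x$. Hence no outcome $y\le c$ dominates an element of $K$.

**Step 2: $K$ is externally stable.** Let $x\in X\setminus K$. If some $\gamma(t)$ p-dominates $x$, we are done. Otherwise Lemma 4 provides times $t_a$ and shows that $x\le c$. Since $x\notin K$, some pair $c$-blocks $x$.

We shall dominate $x$ by compressing its times into an interval. For $s\le r$, let $\bar t_a$ be the point of $[s,r]$ nearest to $t_a$, and put
$$x^{s,r}_a=\gamma_a(\bar t_a).$$
By Lemma 4(iii), the agents with $t_a<s$ can be feasibly matched among themselves at these payoffs, and so can those with $t_a>r$. By Lemma 4(i), a matching supporting $x$ matches the remaining agents among themselves. Thus $x^{s,r}\in X$. Moreover $x^{s,r}\le c$, the vector $x^{s,r}$ is continuous in $r$, and $x^{s,s}=\gamma(s)\in K$.

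Suppose that $(f,w)$ $c$-blocks $x^{s,r}$. Then $\bar t_f<\bar t_w$, because otherwise the pair would $c$-block $\gamma(\bar t_f)$. Therefore $\bar t_f=\max\{t_f,s\}$ and $\bar t_w=\min\{t_w,r\}$, and so
$$x^{s,r}_f=\max\{x_f,\gamma_f(s)\},\qquad x^{s,r}_w\ge x_w.\tag{1}$$

We now choose $s$. For each pair $(f,w)$ that $c$-blocks $x$, the set
$$\{t:(\gamma_f(t),x_w)\in O_{fw}\}$$
is a half-line $(-\infty,s_{fw})$ with $t_f<s_{fw}\le\tau_f$. Let $s^*$ be the largest of the numbers $s_{fw}$, and call the pairs that attain it *critical*. Fix $s<s^*$ so close to $s^*$ that $s>t_f$ for every critical pair, and $s>s_{fw}$ for every other pair that $c$-blocks $x$.

By (1), a pair that $c$-blocks $x^{s,r}$ also $c$-blocks $x$ and satisfies $s<s_{fw}$. It is therefore critical. Conversely, when $r$ exceeds $s$ and all the $t_a$, every critical pair $c$-blocks $x^{s,r}$, since then $x^{s,r}_f=\gamma_f(s)$ and $x^{s,r}_w\le x_w$.

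As $K$ is closed, there is thus a largest $r\ge s$ with $x^{s,r}\in K$. Let $y=x^{s,r}$. Some fixed pair $(f,w)$ $c$-blocks $x^{s,r_k}$ along a sequence $r_k\downarrow r$. This pair is critical, and it is feasible at $y$ by continuity.

Since $\sigma_f\le t_f<s<\tau_f$, we have $y_f=\gamma_f(s)>x_f$. Also $(y_f,x_w)\in O_{fw}$ because $s<s_{fw}$, whereas $(y_f,y_w)\notin O_{fw}$ because $y\in K$. Hence $y_w>x_w$, and $y$ dominates $x$ via $(f,w)$.

**Step 3: $C(\widehat P^c)$ is p-stable.** Let $M$ be the set of outcomes that no element of $K$ p-dominates. These are exactly the outcomes on which no admissible contract gives a strict improvement to both parties. Step 1 gives $K\subseteq M$, so $M$ is externally stable for p-dominance.

Let $x\in M$, let $\nu$ be any matching supporting $x$, and let $(f,w)\in\nu$. Apply Lemma 4 and put $t=t_f=t_w$. Use $\nu$ on $\{a:t_a=t\}$ and the matchings of Lemma 4(iii) on the other agents. This gives a matching that contains $(f,w)$ and supports $\gamma(t)\in K$. Hence the contract $(f,w,x_f,x_w)$ is admissible.

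It follows that $M=C(\widehat P^c)$. It also follows that any outcome p-dominated by an element of $M$ is p-dominated by an element of $K$, and so lies outside $M$. Thus $M$ is internally stable.

Finally, $K$ and $M$ contain the path $\gamma$, and both lie below $c$ by Lemma 4(ii). This proves the last assertion. $\square$

**Example 1 (continued).** The firm-side procedure must first remove $f_3$ with the dummy worker. In the remaining market, a zero salary occurs only under the second matching. Thus every ceiling has $c_{f_1}=c_{f_2}=8$ and $c_{f_3}=0$. Each worker attains her highest possible salary, $6$, in the core, so $c_{w_1}=c_{w_2}=6$.

The stable set $C(P^c)$ is the whole core of the market without $f_3$, with payoff zero for $f_3$. It uses both matchings.

**Remark 1 (The assignment game).** Let $g_{fw}(u)=\alpha_{fw}-u$ and let $\mu$ maximize total surplus. In every submarket formed by pairs of $\mu$, the matching $\mu$ is optimal and so supports every core outcome. Hence $\mu$ is both $F$-adjusted and $W$-adjusted, and $c_f=c_w=\alpha_{fw}$ for $(f,w)\in\mu$ defines a ceiling.

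Along the path built from $\mu$, each pair of $\mu$ passes through every nonnegative division of its surplus. The path therefore dominates every nonnegative vector with $x_f+x_w<\alpha_{fw}$ for some $(f,w)\in\mu$. This includes every inefficient outcome and every imputation with third-party payments relative to $\mu$. So $C(P^c)$ is also stable in the full set of imputations, which is the existence theorem of Núñez and Rafels (2013).

### 3.4 Uniqueness

Distinct ceilings give distinct stable sets, and several ceilings can occur. For instance, if two identical firms compete for one worker, either firm may be removed first. We now show that a multiplicity of ceilings is the only obstacle to uniqueness, and that it is exceptional.

**Definition 7.** A market is **nondegenerate** if there is no $x\in\mathbb R^N_+$ whose graph of tight pairs has a cycle containing both an agent with payoff zero and an agent with a positive payoff.

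**Proposition 2.** *Suppose that $P$ has a single ceiling or is nondegenerate. Then there is a ceiling $c$ such that $x\le c$ for every element $x$ of every vNM stable set and of every p-stable set.*

*Proof.* See Appendix A. $\square$

For a market $P$ given before normalization and $\varepsilon\in\mathbb R^{F\times W}$, let $P_\varepsilon$ be the normalization of the market with frontiers $g_{fw}+\varepsilon_{fw}$.

**Theorem 2.** *For a market $P$ as in Section 2, the following are equivalent:*

*(i) $P$ has exactly one ceiling;*

*(ii) $P$ has exactly one vNM stable set;*

*(iii) $P$ has exactly one p-stable set.*

*They hold whenever $P$ is nondegenerate. For every $P$, the market $P_\varepsilon$ is nondegenerate for all $\varepsilon$ outside a closed set of Lebesgue measure zero.*

*Proof.* By the last assertion of Theorem 1, each of (ii) and (iii) implies (i).

Suppose that (i) holds or that $P$ is nondegenerate, and take $c$ from Proposition 2. Let $V$ be a stable set of either kind. By Step 1 of the previous proof, no element of $V$ dominates an element of $C(P^c)$. External stability gives $C(P^c)\subseteq V$.

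If $V$ is a vNM stable set, it follows that $V=C(P^c)$. If $V$ is p-stable, no element of $C(P^c)$ p-dominates an element of $V$. Then $V\subseteq C(\widehat P^c)$ by Step 3, and so $V=C(\widehat P^c)$. This proves (ii) and (iii).

Finally, suppose that $P_\varepsilon$ is degenerate. The cycle in Definition 7 contains a stretch $a_0,a_1,\dots,a_k$, with $k\ge2$ and possibly $a_0=a_k$, whose ends have payoff zero and whose other agents have positive payoffs. Its $k$ pairs are distinct. None is trivial, since each is tight and has a member with a positive payoff.

Starting from $x_{a_0}=0$, tightness determines $x_{a_1},\dots,x_{a_{k-1}}$ as continuous functions of the shifts of the first $k-1$ pairs. Since $x_{a_k}=0$, tightness of the last pair determines its shift as a continuous function of those shifts. There are finitely many possible stretches. Hence $\varepsilon$ lies in a finite union of graphs of continuous functions, which is closed and has measure zero. $\square$

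## 4 Indifferences without salaries

Wako's theorem excludes indifferences by assumption. Theorem 1 allows them, because a small change of salary can break them. We now show that existence can fail when indifferences are present and cannot be broken.

Consider a marriage market with weak preferences. The outcomes are the individually rational matchings, in which agents may stay single. A pair blocks a matching if both members strictly prefer each other to their assignments. A matching $\mu$ dominates $\mu'$ if it contains a pair that blocks $\mu'$. This is the dominance relation of Ehlers (2007) and Wako (2010).

**Theorem 3.** *There is a marriage market with strict preferences for the firms and ties for the workers that has no vNM stable set of matchings.*

*Proof.* Take indices $i$ modulo $3$. The firms are $p_i,q_i,r_i$, and the workers are $v_i,w_i$ together with $h_1,h_2$. Acceptable partners are listed from best to worst, with ties in brackets:
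$$
\begin{array}{ll@{\qquad\qquad}ll}
p_i:& w_i,\ v_i & v_i:& p_i,\ q_{i-1}\\
q_i:& w_{i-1},\ v_{i+1},\ w_i & w_i:& [\,q_i,\ r_i\,],\ p_i,\ q_{i+1}\\
r_i:& h_1,\ h_2,\ w_i & h_1,h_2:& [\,r_1,\ r_2,\ r_3\,]
\end{array}
$$

Suppose that $V$ is a stable set. A matching that gives every worker a top choice has no blocking pair and so belongs to $V$. Each of the pairs $(p_i,v_i)$, $(q_i,w_i)$ and $(r_i,w_i)$ occurs in such a matching. Hence none of these pairs blocks any $\mu\in V$.

Given $\mu\in V$, call $i$ *open* if $w_i$ is matched to neither $q_i$ nor $r_i$. If $i$ is open, $r_i$ must be matched to $h_1$ or $h_2$. So at most two indices are open. If $i$ is open, $q_i$ must also be matched to $w_{i-1}$ or $v_{i+1}$. In the latter case $p_{i+1}$ must be matched to $w_{i+1}$, so $i+1$ is open as well.

Let $S_i$ be the statement that some matching in $V$ contains $(p_i,w_i)$. We show that $S_i$ holds if and only if $S_{i-1}$ fails. This is impossible on a cycle of length three.

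Suppose that $\mu\in V$ contains $(p_i,w_i)$, so that $i$ is open. If $q_i$ were matched to $v_{i+1}$, then $i+1$ would be open. Since $w_i$ is taken, $q_{i+1}$ would then be matched to $v_{i+2}$, and all three indices would be open. Hence $q_i$ is matched to $w_{i-1}$. But then $(p_{i-1},w_{i-1})$ blocks $\mu$, and $S_{i-1}$ fails by internal stability.

Conversely, suppose that $S_{i-1}$ fails, and consider
$$
\mu_i=\begin{pmatrix}
p_i&q_i&q_{i-1}&p_{i-1}&p_{i+1}&q_{i+1}&r_i&r_{i-1}&r_{i+1}\\
w_i&w_{i-1}&v_i&v_{i-1}&v_{i+1}&w_{i+1}&h_1&h_2&\emptyset
\end{pmatrix}.
$$
Only $w_i$, $w_{i-1}$ and $v_i$ lack a top choice. The firms that $w_i$ and $v_i$ would prefer have their first choices. Among the firms that $w_{i-1}$ would prefer, $q_{i-1}$ and $r_{i-1}$ prefer their own partners. So the only blocking pair is $(p_{i-1},w_{i-1})$. No element of $V$ contains this pair, so $\mu_i\in V$ by external stability, and $S_i$ holds. $\square$

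Reading firms as students and workers as one-seat schools, the example shows that coarse priorities alone can prevent existence in school choice.

## 5 Concluding remarks

The representation of a vNM stable set as the core of a reduced market survives arbitrary income effects. The ceilings produced by EADA determine the reduction, and they also decide uniqueness. The construction further links two ideas from separate literatures: the subgames used for the assignment game arise from the same removal procedure as the efficiency adjustments of school choice.

Three questions remain open here. When there are several ceilings, Theorem 1 gives a stable set for each, but we do not claim that these are all the stable sets. Payments between non-partners are covered only in the quasilinear case. Finally, our frontiers are strictly decreasing, so Theorem 1 does not include Wako's theorem or markets with binding salary bounds. Theorem 3 rules out an existence theorem for partner dominance covering all such markets, but a generic one may still hold.

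## Appendix A: Proofs

*Proof of Lemma 1.* Let $\mu$ support $x$ and let $\nu$ support $y$. Put $D=\{f:x_f>y_f\}$ and $Q=\{w:x_w<y_w\}$.

If $f\in D$ and $w=\mu(f)$, then $x_w=g_{fw}(x_f)<g_{fw}(y_f)\le y_w$. So $\mu(D)\subseteq Q$. If $w\in Q$ and $f=\nu(w)$, then $g_{fw}(y_f)=y_w>x_w\ge g_{fw}(x_f)$. So $\nu(Q)\subseteq D$.

Thus $D\cup Q$ is invariant under both matchings. The same holds with $x$ and $y$ exchanged, and hence for the remaining set $\{a:x_a=y_a\}$.

The vector $x\vee y$ is supported by $\mu$ on $D\cup Q$ and by $\nu$ elsewhere. No pair blocks it, because the worker receives her payoff from one of $x,y$ and the firm receives at least its payoff from that same vector. The meet is symmetric.

Apply the Fact with $\rho=0$, and pair the unmatched agents arbitrarily. These pairs are feasible because $g_{fw}(0)\ge0$. So $C(A)$ is a nonempty compact lattice. A maximizer of $\sum_fx_f-\sum_wx_w$ on it is its greatest element. $\square$

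*Proof of Lemma 2.* (i) By symmetry it suffices to find $y$. Let $\mu$ support $x$ and fix $\eta>0$. For $\delta\in(0,1]$, apply the Fact with $\rho_f=x_f+\delta$ and $\rho_w=x_w-\eta$. This gives a vector $y^\delta$ and a set $\nu^\delta$ of disjoint tight pairs. The vectors $y^\delta$ are bounded.

We claim that $\nu^\delta$ covers $A$ for small $\delta$. Otherwise, along some sequence $\delta\to0$, the set $\nu^\delta=\nu$ is constant and does not cover $A$, and $y^\delta$ converges to some $\bar y$. Start at a worker $w_0$ not covered by $\nu$, and follow
$$f_1=\mu(w_0),\quad w_1=\nu(f_1),\quad f_2=\mu(w_1),\ \dots$$
This alternating path ends at a firm $f_k$ not covered by $\nu$.

We have $\bar y_{w_0}=x_{w_0}-\eta<x_{w_0}$. The pair $(f_1,w_0)$ is tight at $x$ and does not block $\bar y$, so $\bar y_{f_1}>x_{f_1}$. If $k>1$, the pair $(f_1,w_1)$ is tight at $\bar y$ and does not block $x$, so $\bar y_{w_1}<x_{w_1}$. Continuing, we get $\bar y_{f_k}>x_{f_k}$. But $y^\delta_{f_k}=x_{f_k}+\delta$ tends to $x_{f_k}$. This contradiction proves the claim.

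For small $\delta$ we thus have $y=y^\delta\in E(A)$. Each $(f,w)\in\nu^\delta$ satisfies
$$x_w-\eta\le y_w<x_w,\qquad x_f<y_f\le g_{fw}^{-1}(x_w-\eta).$$
Since $g_{fw}^{-1}(x_w)\le x_f$ and there are finitely many pairs, $y\to x$ as $\eta\to0$.

(ii) Let $\ell(z)=\sum_fz_f$. We first find $z\in E(A)$ with $x\ll_Fz\ll_Fy$ and $\ell(z)=m$, where $m=(\ell(x)+\ell(y))/2$. By (i), there are $x',y'\in E(A)$ with $x\ll_Fx'\ll_Fy'\ll_Fy$ and $\ell(x')<m<\ell(y')$. Let $z$ maximize $\ell$ on the compact set
$$\{z\in E(A):x'\le_Fz\le_Fy',\ \ell(z)\le m\}.$$
If $\ell(z)<m$, choose $z'\in E(A)$ close to $z$ with $z\ll_Fz'$. Then $z'\wedge y'$ belongs to this set and has a larger value of $\ell$, a contradiction. So $\ell(z)=m$.

Repeated bisection defines a $\ll_F$-increasing map from the dyadic rationals of $[0,1]$ into $E(A)$, along which $\ell$ is affine. Its firm coordinates are therefore Lipschitz. On $E(A)$, the worker coordinates are the continuous functions $z_w=\max_fg_{fw}(z_f)$ of the firm coordinates. So the map extends continuously to $[0,1]$, with values in $E(A)$. The extension is still strictly increasing, because any two distinct points have two dyadic rationals between them. $\square$

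*Proof of Lemma 3.* We begin with an observation.

$(\ast)$ *If $(f,w)$ is $F$-removable from $A$ and $y\in C(A)$ has $y_w=0$, then $(f,w)$ belongs to a matching that supports $y$.*

Indeed, let $\nu\ni(f,w)$ support $x\in C(A)$ with $x_w=0$. The set $S=\{a:x_a=y_a\}$ contains $w$. By Lemma 1, we may use $\nu$ on $S$ and any matching that supports $y$ outside $S$.

We now argue by induction on $|A|$. Let $(f_1,w_1)$ be the first pair in a removal order for $\mu$, and let $x\in C(A)$ have $x_{w_1}=0$. If $w=w_1$, the lemma follows from $(\ast)$.

Otherwise $z=x\vee y$ lies in $C(A)$ and gives zero to both $w$ and $w_1$. By $(\ast)$, the pair $(f_1,w_1)$ belongs to a matching that supports $z$. So the restriction of $z$ to $A_1=A\setminus\{f_1,w_1\}$ lies in $C(A_1)$. By induction, $(f,w)$ belongs to a matching of $A_1$ that supports this restriction, and the rest of $\mu$ is an $F$-adjusted matching of $A_1\setminus\{f,w\}$.

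Hence some matching that supports $z$ contains both pairs. It shows that $(f,w)$ is $F$-removable from $A$, and $(\ast)$ gives the first assertion. It also shows that $(f_1,w_1)$ is $F$-removable from $A\setminus\{f,w\}$, which gives the second. $\square$

*Proof of Proposition 1.* Let $\mu$ be the $F$-adjusted matching that defines the firms' part of $c$. We construct $\gamma$ for $t\ge0$. We maintain an active submarket $A$, formed by pairs of $\mu$, such that $\mu$ restricts to an $F$-adjusted matching of $A$ and $\gamma(t)|_A\in C(A)$. Initially $t=0$, $A=N$ and $\gamma(0)=z$. While $A\neq\emptyset$, proceed as follows.

*Case 1: some active worker $w$ has payoff zero.* Let $f=\mu(w)$. By Lemma 3, the pair $(f,w)$ is tight, so $\gamma_f(t)=c_f$. Set $\tau_f=\tau_w=t$, keep these two payoffs constant from now on, and delete both agents from $A$. Lemma 3 shows that the conditions on $A$ are preserved.

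*Case 2: all active workers have positive payoffs.* Let $y$ be the firm-optimal outcome of $A$. Lemma 2(i) gives $\gamma(t)|_A\ll_Fy$. During $[t,t+1]$, move the active agents to $y$ along a path from Lemma 2(ii). This path lies between two nonnegative vectors, so it stays in $C(A)$. At its end, Case 1 applies.

The process ends after finitely many steps. For $t\le0$, use the symmetric construction from $z$ with the $W$-adjusted matching, running time backward. Let $\sigma_a$ be the time at which $a$ is deleted there. Property (a) holds by construction.

Let $t\ge0$. Then $\gamma(t)|_{A_t}\in C(A_t)$, and the other agents form tight pairs of $\mu$. This gives $\gamma(t)\in X$ and (c).

For (b), let $0\le t\le\tau_f$. If $t\le\tau_w$, both agents lie in $A_t$, so they do not block. If $t>\tau_w$, they did not block at time $\tau_w$. Since then the payoff of $w$ has been constant and that of $f$ has risen. Negative times are symmetric.

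Finally, (a) gives $\gamma(t)\le c$. By (a) and (b), every pair that blocks $\gamma(t)$ has a member at its ceiling. So $\gamma(t)\in C(P^c)$. $\square$

*Proof of Proposition 2.* We construct the firms' part of $c$; the workers' part is symmetric. We perform $F$-removals starting from $N$, and set $c_f=g_{fw}^{-1}(0)$ when $(f,w)$ is removed. No choice below depends on the stable set.

Let $V$ be a stable set of either kind. Write $A$ for the remaining submarket and $y$ for its firm-optimal outcome. We maintain two conditions:

- **(H1)** $x_f\le c_f$ for every $x\in V$ and every firm $f\notin A$;
- **(H2)** $g_{fw}(y_f)<0$ for every firm $f\in A$ and every worker $w\notin A$.

Both are vacuous when $A=N$. When $A=\emptyset$, (H1) is the desired conclusion. So suppose that $A\ne\emptyset$, and let $\mu$ support $y$.

**Step 1: choosing the pairs to remove.** Form a directed graph on the workers of $A$, with an arc $w\to w'$ whenever $(\mu(w'),w)$ is tight at $y$. Choose a strongly connected component that no arc leaves. Let $\Omega$ consist of its workers and their $\mu$-partners. No worker of $\Omega$ forms a tight pair with a firm of $A\setminus\Omega$. We claim that all workers of $\Omega$ receive zero at $y$.

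At least one does. Otherwise, apply Lemma 2(i) to $y|_\Omega$ to raise the payoffs of its firms slightly, leaving the agents outside $\Omega$ unchanged. The result lies in $C(A)$, contrary to firm-optimality.

Suppose that another worker of $\Omega$ has a positive payoff. Then some arc $w\to w'$ in the component has $y_w=0<y_{w'}$, and this arc lies on a simple directed cycle. That cycle gives a cycle of tight pairs through $w$ and $w'$, so $P$ is degenerate.

We show that $P$ would also have two ceilings. Let $f=\mu(w')$. Rematching along the cycle shows that $(f,w)$ is $F$-removable from $A$. Removing it next leads to a ceiling whose $f$-coordinate is $y_f$.

Alternatively, remove one by one all pairs of $\mu$ whose worker receives zero at $y$. This leaves a submarket $A'\ni f$ in which $y|_{A'}$ is a core outcome and all workers have positive payoffs. By Lemma 2(i), some outcome in $C(A')$ gives $f$ more than $y_f$. By the last assertion of Proposition 1, applied to $A'$, completing these removals leads to a ceiling whose $f$-coordinate exceeds $y_f$.

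Both alternatives in the hypothesis are thus contradicted, which proves the claim.

**Step 2: removing them.** By the claim, the $\mu$-pairs in $\Omega$ can be removed one by one, and $c_f=y_f$ for their firms. Let $B=A\setminus\Omega$. By (H2) and the choice of $\Omega$,
$$g_{fw}(y_f)<0\qquad\text{for all firms }f\in B\text{ and workers }w\notin B.\tag{2}$$
Since $y|_B\in C(B)$, the firm-optimal outcome of $B$ gives each firm at least $y_f$. So (H2) holds for $B$. Since $\Omega$ contains a worker and $g_{fw}(0)\ge0$, inequality (2) also shows that $y_f>0$ for every firm in $B$.

**Step 3: (H1) holds for $B$.** Fix $x\in V$, supported by $\nu$. By Lemma 2(i), choose $z\in E(B)$ with $z\ll_Fy|_B$. Take it so close to $y|_B$ that every firm $f\in B$ satisfies
$$z_f>0,\qquad z_f\ne x_f,\qquad g_{fw}(z_f)<0\ \text{ for all workers }w\notin B.$$
If $B$ is empty, there is nothing to choose. Extend $z$ to $N$ by giving $c_f$ to each removed firm and zero to each removed worker. Then $z$ is an outcome. It is supported by a matching $\mu'$ that consists of the removed pairs and a matching of $B$.

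No firm of $B$ belongs to a pair that blocks $z$, by the choice of $z$. Neither does a firm $f\in\Omega$: it has $z_f=y_f$, the workers of $A$ have $z_w\ge y_w$, and (H2) covers the other workers.

So every pair that blocks $z$ contains a firm outside $A$. By (H1), no element of $V$ gives such a firm more than $z$ does. Hence no element of $V$ dominates $z$, and $z\in V$. By internal stability, $z$ does not p-dominate $x$.

Let
$$D=\{f\in F\cap A:x_f>z_f\},\qquad Q=\{w\in W:x_w<z_w\}.$$
Note that $Q\subseteq B$. If $f\in D$, the pair $(f,\nu(f))$ is feasible at $x$ and does not block $z$, so $\nu(f)\in Q$. If $w\in Q$, then $f=\mu'(w)$ lies in $B$ and has $x_f\ge z_f$, since otherwise $z$ would p-dominate $x$. As $x_f\ne z_f$, we get $f\in D\cap B$.

Therefore $|D|\le|Q|\le|D\cap B|$, and $D$ contains no firm of $\Omega$. That is, $x_f\le z_f=c_f$ for every firm in $\Omega$. This proves (H1) for $B$ and completes the induction. $\square$
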